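# CONTINUOUS FEATURE-SPACE COMPENSATION NEEDS $d^2+d$ NUMBERS TO TRACK A COVARIANCE THROUGH LONG, NEARLY AFFINE DRIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exemplar-free learners often store a class as a mean and a covariance, $d(d+3)/2$ numbers, and update them after each change of encoder. This memory suffices when feature drift is affine. We show that it can fail over long task sequences when the drift is only nearly affine, however small the deviation. We consider deterministic rules that keep $m$ real numbers, observe each feature-space drift map, and respond to it continuously. They have no access to raw inputs or encoder weights. Suppose the cumulative drift of a bounded, whitened class always lies within $r$ of an affine map whose linear part is within $\kappa<1$ of the identity. As the number of tasks grows, the minimax Frobenius error of the covariance becomes $2\kappa\sqrt q$, up to a term that vanishes with $r$, where $q=\min\{d,(d+1-\lfloor m/d\rfloor)_+\}$. The error therefore vanishes with $r$, uniformly in time, exactly when $m\ge d^2+d$. A memory the size of a mean and a covariance loses $\lfloor d/2\rfloor$ directions. If the drift can be evaluated at $d+1$ persistent points, one shared affine map gives all classes an error bound independent of the number of tasks. An explicit example shows that ridge-fitted compensation can accumulate error at the linear rate allowed by its known upper bound.

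## 1 INTRODUCTION

A learner that discards old images needs another record of old classes. A standard choice is the mean and covariance of each class's features. These statistics become stale whenever the encoder is trained, so a compensation rule moves them into the new feature space (Yu et al., 2020; Rypeść et al., 2024).

The ReFAC paper (Anonymous, 2027) argues that this rule can be very simple. Its Theorem 1 shows that an affine map can match the target moments of any full-rank class. Its Theorem 2 bounds the one-step error of a shared ridge-fitted map, and its Equation 30 accumulates these errors over tasks. The accumulated bound can grow even when the total drift stays almost affine.

We ask whether a better update of the same memory could remove this growth. We give the update every advantage in feature space. Drift is smooth, invertible, identical for all classes, and arbitrarily slow. The rule sees each drift map exactly. The cumulative drift stays within $r$ of an affine map at all times, so a single affine map chosen in hindsight would have error $O(r)$.

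No continuous update of that memory achieves a comparable guarantee. The shortfall is exactly $d(d-1)/2$ numbers, the dimension of the family of affine maps that match a given pair of nondegenerate moments. ReFAC is motivated by the freedom that moment matching leaves. Over many tasks, this much freedom has to be paid for in memory.

The paper makes three contributions.

- **A lower bound for all continuous feature-space rules.** For every deterministic such rule with $m<d^2+d$ numbers, two long histories end in the same memory, although one expands $q$ directions and the other contracts them (Theorem 1).
- **Matching upper bounds.** Tracking fixed points through exactly observed drift attains the lower bound as $r\to0$, including its constant, for every $m$ (Theorem 2). All classes can share the same $d+1$ points (Theorem 3).
- **An explicit rate for the ridge update.** In a planar example with drift $\varepsilon$ per task, the population ridge fit is always the identity, while accuracy on two old classes falls from 100% to 50% in $64/\varepsilon$ tasks (Theorem 4).

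## 2 RELATED WORK

**Drift compensation.** SDC and LDC move class prototypes using current-task features (Yu et al., 2020; Gomez-Villa et al., 2024). AdaGauss also moves covariances (Rypeść et al., 2024). Xu & Krawczyk (2026) bound Mahalanobis score errors in terms of moment errors. HopDC interpolates drift from a fixed set of anchor images and has a one-step Lipschitz guarantee (Rao et al., 2026). These guarantees, like ReFAC's, are upper bounds. We know of no earlier minimax memory–error law for recursive compensation. Our upper bounds use familiar devices: a simplex that encodes two moments (Julier & Uhlmann, 2002) and points that are propagated without being redrawn (Evensen, 1994).

**Memory lower bounds.** Knoblauch et al. (2020) and Chen et al. (2022) bound the memory needed to learn successive tasks. Closer to our model, Qureshi (2026) counts the continuous coordinates needed to migrate a recurrent state without replay, to a prescribed local order, within a fixed affine family. We study approximate recovery after a long composition of nonlinear maps. The use of the Borsuk–Ulam theorem against continuous encodings follows DeVore et al. (1989). Lie-algebraic obstructions to exact finite-dimensional recursions are known in filtering (Hazewinkel et al., 1983).

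**Actions of diffeomorphism groups.** The closest mathematical result is due to Chen & Mann (2019). They show that orbits of continuous finite-dimensional actions of diffeomorphism groups are built from finitely many points and their jets. Lemma 4 below is an infinitesimal version of this principle, in the tradition of Shanks & Pursell (1954) and Grabowski (1978), and we claim no novelty for it. A memory rule need not be a group action: it may depend on time and on the path taken. Our main step extracts a Lie algebra from such a rule anyway. The closure argument adapts Lie saturation from control theory (Jurdjevic & Kupka, 1981).

## 3 MEMORY REQUIREMENTS OF COMPENSATION

We first define the histories and the rules. We then identify drift that a small memory cannot register, derive the minimax error, and give a shared update with a time-uniform guarantee.

### 3.1 Drift Setup and Memory Rules

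Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|u\|_{C^1}=\sup|u|+\sup\|Du\|$.

An old class arrives at time $0$ with features $Z\in\mathbb R^d$, in coordinates where $\mathbb EZ=0$ and $\operatorname{Cov}Z=I$. Its law is fixed, known to the rule, and supported in the ball $K=\{|z|\le R\}$. Necessarily $R\ge\sqrt d$.

Task $t$ changes the encoder by $f_t=\varphi_t\circ f_{t-1}$, where $\varphi_t$ is a smooth diffeomorphism of $\mathbb R^d$. Previous features are thus perfectly recoverable. Put
$$\Phi_t=\varphi_t\circ\cdots\circ\varphi_1,\qquad \Sigma_t=\operatorname{Cov}\Phi_t(Z).$$

Fix $\kappa\in(0,1)$ and $r,\varepsilon>0$. A history $(\varphi_1,\dots,\varphi_T)$ is **regular** if, for every $t\le T$:

- **(H1)** $\|\varphi_t-\mathrm{id}\|_{C^1}\le\varepsilon$.
- **(H2)** $\|D\Phi_t-I\|\le\kappa$ on $K$.
- **(H3)** Some affine map $A_t$, with linear part $I+B_t$ and $\|B_t\|\le\kappa$, satisfies $|\Phi_t-A_t|\le r$ on $K$.

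An **$m$-number rule** has a fixed initial state $s_0\in\mathbb R^m$ and deterministic updates and readouts
$$s_t=F_t(s_{t-1},\varphi_t)\in\mathbb R^m,\qquad \widehat\Sigma_t=G_t(s_t).$$
Let $\mathfrak X$ be the space of smooth, compactly supported vector fields, and let $e^v$ be the time-one flow of $v$. Our only regularity requirement is that $v\mapsto F_t(s,e^v)$ be continuous on each finite-dimensional subspace of $\mathfrak X$, for every $t$ and $s$. Some such condition is needed, because one real number can encode an entire history discontinuously. Dependence on $t$ and $s$, and the readout, are unrestricted.

**Rules covered.** The map $F_t$ may depend on any prescribed list of current-task features $z_{t,i}$, so it can fit the pairs $(z_{t,i},\varphi_t(z_{t,i}))$. Every history is compatible with the same lists: give task $t$ inputs whose initial features are $\Phi_{t-1}^{-1}(z_{t,i})$.

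ReFAC's update of one class is therefore a rule with $m=d(d+3)/2$. So is pushing the stored Gaussian through the exact drift map and recomputing its moments, an idealized AdaGauss. If an update couples several classes, $m$ counts all the memory on which the class's estimate depends.

### 3.2 Drift That Leaves the Memory Unchanged

Define
$$q=q(m)=\min\bigl\{d,\ (d+1-\lfloor m/d\rfloor)_+\bigr\}.\tag{1}$$

**Theorem 1 (Indistinguishable histories).** *Let $m<d^2+d$, $0<a<\kappa$, and $\delta>0$. There is $T_0=T_0(d,m,R,\kappa,r,\varepsilon,a,\delta)$ with the following property. For every $T\ge T_0$ and every $m$-number rule, there are a point $p$, an orthogonal projector $\Pi$ of rank $q$, and two regular histories of length $T$ that give the same final state and satisfy*
$$\sup_{z\in K}\bigl|\Phi_T^{\pm}(z)-\bigl(z\pm a\Pi(z-p)\bigr)\bigr|\le\delta.\tag{2}$$

*Proof sketch.* At every state, the Borsuk–Ulam theorem gives two opposite small drifts with the same next state. We can therefore insert a small deformation without affecting the memory. We schedule these opportunities so that approximately the same deformations recur forever, with both signs. Their limiting directions lie in a Lie algebra of attainable vector fields of codimension at most $m$. Such an algebra contains every field that vanishes near a certain set of at most $\lfloor m/d\rfloor$ points. A stretch orthogonal to the affine span of these points, flattened close to them, gives (2). Appendix A contains the proof. □

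### 3.3 The Minimax Error

Let
$$\mathcal E_m(T)=\inf_{m\text{-number rules}}\ \sup_{\text{regular histories of length }T}\|\widehat\Sigma_T-\Sigma_T\|_F.$$
The rule may depend on $T$ and on all parameters.

**Theorem 2 (Memory–error law).** *In the setting of Section 3.1, for every $m\ge0$,*
$$2\kappa\sqrt q\ \le\ \liminf_{T\to\infty}\mathcal E_m(T)\ \le\ \sup_T\mathcal E_m(T)\ \le\ 2\kappa\sqrt q+12r\sqrt d+5r^2d.\tag{3}$$
*In particular, $\sup_T\mathcal E_m(T)\to0$ as $r\to0$ if and only if $m\ge d^2+d$.*

*Proof sketch.* The two covariances in Theorem 1 differ by approximately $4a\Pi$. For the upper bound, track the images of the origin and $d-q$ coordinate vectors. These determine $d-q$ columns of $I+B_T$, each to within $2r$. Estimate the contribution of the remaining columns by $1+\kappa^2$ times their coordinate projector. Appendix B gives the calculation. □

**Implication for moment memory.** The lower bound does not depend on $r$ or $\varepsilon$. Slowing the drift or making it more nearly affine cannot reduce the eventual worst-case error below $2\kappa\sqrt q$.

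At $r=0$, by contrast, the recursion
$$\mu\leftarrow\varphi_t(\mu),\qquad \Sigma\leftarrow D\varphi_t(\mu)\,\Sigma\,D\varphi_t(\mu)^\top,\tag{4}$$
with both right sides evaluated at the old mean, is exact and uses $d(d+3)/2$ numbers. The minimax error at this memory size is thus discontinuous at $r=0$ whenever $d\ge2$. Means cause no such difficulty, since the $d$ numbers $\Phi_t(0)$ track the mean to within $2r$.

Table 1 evaluates the law at ReFAC's feature dimension. A memory the size of a mean and a covariance improves on having no memory by a factor of only $\sqrt2$. The threshold equals the space that ReFAC's dense implementation already allocates per class, part of which duplicates entries of a symmetric matrix.

Table 1: Minimax error for $d=64$, as $T\to\infty$ and then $r\to0$.

| Memory size | $m$ | Lost directions $q$ | Error |
|---|---|---|---|
| None | 0 | 64 | $16\kappa$ |
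| Mean and symmetric covariance | 2,144 | 32 | $8\sqrt2\,\kappa$ |
| One below the threshold | 4,159 | 1 | $2\kappa$ |
| $d+1$ points | 4,160 | 0 | $0$ |

### 3.4 Shared Compensation with Persistent Anchors

The extra memory can be shared across classes. Start with anchors $x_0^0=0$ and $x_j^0=Re_j$ for $1\le j\le d$. At task $t$, set $x_j^t=\varphi_t(x_j^{t-1})$. Let $H_t(z)=W_tz+b_t$ be the affine map that sends each $x_j^{t-1}$ to $x_j^t$. Apply ReFAC's moment update to every stored class:
$$\widehat\mu_c^t=W_t\widehat\mu_c^{t-1}+b_t,\qquad\widehat\Sigma_c^t=W_t\widehat\Sigma_c^{t-1}W_t^\top.\tag{5}$$

**Theorem 3 (Time-uniform shared compensation).** *Assume (H3) and $4r\sqrt d\le(1-\kappa)R$. Then every $H_t$ is well defined. Let class $c$ have features $\Phi_t(Z_c)$, with $Z_c$ supported in $K$, and let its exact moments be stored when it arrives. Put $\zeta=20r\sqrt d/(1-\kappa)$. At all later times, its true moments $\mu_c^t,\Sigma_c^t$ satisfy*
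$$|\widehat\mu_c^t-\mu_c^t|\le\zeta,\qquad\|\widehat\Sigma_c^t-\Sigma_c^t\|_F\le2\zeta\|\Sigma_c^t\|^{1/2}+\zeta^2.$$

*Proof sketch.* Because the anchors persist, the product of the maps $H_t$ telescopes. Interpolation error is incurred only at arrival and at readout. See Appendix C. □

## 4 ANALYSIS OF THE RIDGE UPDATE

Theorem 1 gives no explicit horizon. For the ridge update, a direct construction does. As in ReFAC's analysis, we now measure each step by its displacement alone. If the current-task features $z$ have law $P$ and $u=\varphi_t(z)-z$, the population ridge fit with weight $\lambda\ge0$ is
$$W_t=I+\operatorname{Cov}_P(u,z)\bigl(\operatorname{Cov}_Pz+\lambda I\bigr)^{-1},\qquad b_t=\mathbb E_Pu-(W_t-I)\mathbb E_Pz.\tag{6}$$

**Theorem 4 (Linear accumulation).** *There is a law $P$ with a density on $Q=[-1,1]^2$ with the following property. For every integer $N\ge2$ and $\varepsilon=4/N$, some period-four sequence of smooth diffeomorphisms satisfies:*

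1. *On $Q$, every step moves points by at most $\varepsilon$, and every $\Phi_t$ is within $\varepsilon$ of a linear map.*
2. *The fit (6) is $W_t=I$, $b_t=0$, for every $t$ and every $\lambda\ge0$.*
3. *$\Phi_{4n}(x,y)=(\gamma^nx,y)$, where $0<\gamma\le1-1/(5N)$.*

*Consequently, an old class in $Q$ with initial $x$-variance $V$ has covariance error at least $V(1-e^{-T\varepsilon/40})$ at each $T=4n$. For some pair of old classes, the Mahalanobis classifier is initially perfect and has accuracy 50% at $T=64/\varepsilon$, when the true moments would still give 100%.*

*Proof sketch.* A fine periodic reparametrization of $y$ and a periodic rescaling of $x$ are each uncorrelated with affine functions. Their composition has a systematic effect, as in Stokes drift (Stokes, 1847). Two more steps remove the oscillations and leave a linear contraction. See Appendix D. □

**Tightness of the accumulated bound.** In ReFAC's notation, this example has $k_t=0$. Its discrepancy $\delta_c$ is bounded by an absolute constant, because $z$ and $u/\varepsilon$ are bounded on both distributions. For $\lambda\le1$, its Equations 7 and 30 therefore give covariance error $O(T\varepsilon)$. Theorem 4 attains this order while $T\varepsilon\le1$. Persistent anchors are exact at every fourth task of the same example.

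## 5 CONCLUSION

For continuous feature-space rules, covariance error that vanishes with the deviation from affine drift, uniformly in time, requires $d^2+d$ numbers. Smaller memories have the error given by (3), whatever adapter they use. A shared affine map remains sufficient when it is determined by points that persist across tasks.

**Limitations.** The histories are worst-case constructions, and we do not claim that gradient training produces them. The horizon in Theorem 1 comes from compactness and may be very large. The lower bound does not cover discontinuous rules, rules with private randomness, or rules that inspect raw inputs or encoder weights. Condition (H3) concerns function values. If $D\Phi_t$ is also within $r$ of $I+B_t$, then (4) already has error vanishing with $r$. Finally, the upper bounds evaluate the drift exactly at the anchors, and errors in estimating it could accumulate.

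## A PROOF OF THEOREM 1

Distances between maps are in the $C^1$ norm unless stated otherwise. The bracket is $[u,v]=(Dv)u-(Du)v$. Put $\eta=\min\{r,\varepsilon,\kappa-a\}/8$.

We use the Borsuk–Ulam theorem: every continuous map from the unit sphere $\mathbb S^m\subset\mathbb R^{m+1}$ to $\mathbb R^m$ takes the same value at some pair of antipodal points.

### A.1 A Schedule of Probes

The space $\mathfrak X$ is separable in the $C^1$ norm. Choose tuples $E_1,E_2,\ldots\in\mathfrak X^{m+1}$ such that every tuple is the limit of a subsequence. For $c\in\mathbb S^m$, write $E_jc$ for the linear combination of the fields in $E_j$ with coefficients $c$. Choose $\rho_j\in(0,1/j]$ so small that, for all $c\in\mathbb S^m$ and $|\theta|\le\rho_j$,
$$\|e^{\theta E_jc}-\mathrm{id}\|_{C^1}\le\frac\eta j,\qquad\|e^{\rho_jE_jc}-\mathrm{id}-\rho_jE_jc\|_{C^1}\le\frac{\rho_j}j.\tag{7}$$

Divide the positive integers, which will index *probes*, into consecutive finite blocks. Make block $b$ longer than the size of some cover of $\mathbb S^m$ by sets of diameter at most $1/b$. Give each block a *type* $j$, so that every type occurs in infinitely many blocks. This schedule does not depend on the rule.

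A sequence $\mathbf c=(c_i)\in(\mathbb S^m)^{\mathbb N}$ is *balanced* if every block $b$ contains indices $i,i'$ with $|c_i+c_{i'}|\le1/b$. The balanced sequences form a closed, hence compact, subset of the product space.

Given $\mathbf c$, put $w_i=\rho_jE_jc_i$, where $j$ is the type of the block containing $i$. Probe $i$ occupies tasks $2i-1$ and $2i$, and is run in one of two ways:

- *Passive:* apply $e^{-w_i/2}$, then $e^{w_i/2}$. The net map is the identity.
- *Active:* apply $e^{w_i/2}$ twice. The net map is $g_i=e^{w_i}$.

**Lemma 1.** *For every $m$-number rule there is a balanced $\mathbf c$ such that the state after each probe does not depend on which probes were active.*

*Proof.* Suppose the state before probe $i$ is $s$, whatever the earlier choices were. Let $i$ lie in block $b$, of type $j$. The continuous map $c\mapsto F_{2i-1}(s,e^{\rho_jE_jc/2})$ agrees at some pair $\pm c$. Take either member as $c_i$. The passive and active runs then give the same state after their first step, and their second steps coincide.

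Whenever possible, choose the sign so that $|c_i+c_{i'}|\le1/b$ for an earlier $i'$ in the block. If this were never possible within a block, its vectors would be pairwise more than $1/b$ apart. The length of the block rules this out. □

### A.2 Attainable Vector Fields

Fix any balanced $\mathbf c$. A *word after $N$* is a possibly empty list $N<i_1<\dots<i_n$. Its *partial products* are $g_{i_l}\circ\cdots\circ g_{i_1}$ for $0\le l\le n$, and the last of them is its *product*.

Call $v\in\mathfrak X$ *attainable* if for every $\alpha>0$ there is $h\in(0,\alpha]$ with the following property. After every $N$, some word has all its partial products within $\alpha$ of the identity and has a product $\psi$ satisfying
$$\|\psi-\mathrm{id}-hv\|_{C^1}\le\alpha h.\tag{8}$$
Note that $h$ does not depend on $N$. Let $\mathfrak h$ be the set of $v$ for which both $v$ and $-v$ are attainable.

**Lemma 2.** *Let $v$ be attainable and $\tau,\beta>0$. After every $N$ there is a word whose product is within $\beta$ of $e^{\tau v}$, and each of whose partial products is within $\beta$ of some $e^{\theta v}$ with $0\le\theta\le\tau$.*

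*Proof.* Implicit constants depend only on $v$ and $\tau$. Take $\alpha\le1$ and its associated $h$. Concatenate $\lfloor\tau/h\rfloor$ successive words satisfying (8), and let $\Psi_n$ be the product of the first $n$.

For $nh\le\tau$, the derivatives of $\Psi_n$ and of $e^{nhv}$ have norm at most $\Lambda=\exp((\|v\|_{C^1}+1)\tau)$. The map $\mathcal V(x,J)=(v(x),Dv(x)J)$ is bounded and Lipschitz on $\{\|J\|\le\Lambda\}$. By (8), the pairs $y_n=(\Psi_n(z),D\Psi_n(z))$ satisfy
$$y_{n+1}=y_n+h\mathcal V(y_n)+O(\alpha h),$$
uniformly in $z$. The pairs $(e^{nhv}(z),De^{nhv}(z))$ satisfy the same recursion with error $O(h^2)$. The discrete Grönwall inequality gives $\|\Psi_n-e^{nhv}\|_{C^1}=O(\alpha)$.

Every other partial product has the form $\chi\circ\Psi_n$ with $\|\chi-\mathrm{id}\|_{C^1}\le\alpha$, so it is within $\alpha\Lambda$ of $\Psi_n$. The last value of $nh$ is within $\alpha$ of $\tau$. Taking $\alpha$ small proves the lemma. □

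**Lemma 3.** *The set $\mathfrak h$ is a $C^1$-closed Lie subalgebra of $\mathfrak X$ of codimension at most $m$.*

*Proof.* The empty word shows that $0\in\mathfrak h$. Rescaling $h$ in (8) shows that positive multiples of attainable fields are attainable. The triangle inequality in (8) gives closedness.

Let $u,v\in\mathfrak h$. Taylor expansion in the $C^1$ norm gives
$$e^{hv}\circ e^{hu}=\mathrm{id}+h(u+v)+O(h^2),$$
$$e^{-\sqrt hv}\circ e^{-\sqrt hu}\circ e^{\sqrt hv}\circ e^{\sqrt hu}=\mathrm{id}+h[u,v]+O(h^{3/2}).$$
Given $\alpha$, fix $h$ small enough that both remainders are at most $\alpha h/2$. After any $N$, approximate the factors successively by Lemma 2 with tolerance $\beta$. Composition is $C^1$-continuous at compactly supported diffeomorphisms, so (8) holds for small $\beta$. All partial products are within $O(\sqrt h+\beta)$ of the identity, which is at most $\alpha$ if $h$ and $\beta$ were chosen small. Thus $u+v$ and $[u,v]$ are attainable. Applying this to $(-u,-v)$ and to $(v,u)$ gives their negatives.

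It remains to bound the codimension. Each type $j$ occurs in infinitely many blocks, and $\mathbf c$ is balanced. By compactness there is $c_j^*\in\mathbb S^m$ such that both $c_j^*$ and $-c_j^*$ are subsequential limits of the vectors $c_i$ of type $j$.

Let $E$ be any linearly independent $(m+1)$-tuple of fields. Pass to types $j\to\infty$ along which $E_j\to E$ and $c_j^*\to c$. Given $\alpha$, choose such a type with $1/j\le\alpha/3$ and $\|E_jc_j^*-Ec\|_{C^1}\le\alpha/3$. Infinitely many probes $i$ of this type satisfy $\|E_jc_i-E_jc_j^*\|_{C^1}\le\alpha/3$. By (7), each of them is a one-letter word satisfying the definition of attainability for $v=Ec$, with $h=\rho_j$. The same argument applies to $-Ec$.

Hence $\mathfrak h$ contains a nonzero element of every $(m+1)$-dimensional subspace, and its codimension is at most $m$. □

### A.3 Subalgebras of Small Codimension

**Lemma 4.** *Let $\mathfrak h\subset\mathfrak X$ be a $C^1$-closed Lie subalgebra of codimension at most $m$. There is a set $S$ with $|S|\le\lfloor m/d\rfloor$ such that $\mathfrak h$ contains every field in $\mathfrak X$ that vanishes near $S$.*

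*Proof.* Write $\mathfrak X(O)$ for the fields compactly supported in an open set $O$. Call $O$ *free* if $\mathfrak X(O)\subset\mathfrak h$. By partitions of unity, a union of free sets is free. Let $S$ be the complement of the largest free set.

*Step 1: $S$ is finite.* Take $2m+1$ disjoint open balls $O_i$, and let $L_i$ be the image of $\mathfrak X(O_i)$ in $\mathfrak X/\mathfrak h$. Choose a set $\mathcal I$ of at most $m$ indices whose spaces span $\sum_iL_i$. Among the other indices, choose a set $\mathcal I'$ of at most $m$ whose spaces span $\sum_{i\notin\mathcal I}L_i$. Some index $i$ belongs to neither set.

Let $u,v\in\mathfrak X(O_i)$. There are $u'$ supported in the balls of $\mathcal I$ and $v'$ supported in the balls of $\mathcal I'$ with $u-u',\,v-v'\in\mathfrak h$. Fields with disjoint supports commute, so
$$[u,v]=[u-u',v-v']\in\mathfrak h.$$
Such brackets span $\mathfrak X(O_i)$. Indeed, if $g,\chi\in C_c^\infty(O_i)$ and $\chi=1$ near the support of $g$, then
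$$[\chi\partial_l,\ z_lg\,\partial_l]-[\chi z_l\partial_l,\ g\,\partial_l]=2g\,\partial_l.$$
Thus one of any $2m+1$ disjoint balls is free, and $|S|\le2m$.

*Step 2: $\mathfrak h$ contains every $u$ with $u=0$ and $Du=0$ on $S$.* Cutting $u$ off within distance $\xi$ of $S$ changes it by $O(\xi)$ in $C^1$. The cut-off field lies in $\mathfrak h$, and $\mathfrak h$ is closed.

*Step 3: every $v\in\mathfrak h$ vanishes on $S$.* Suppose $v(p)\ne0$ for some $p\in S$. Choose a ball $O$ around $p$ with $O\cap S=\{p\}$, and a vector $n$ with $n^\top v(p)=1$. Put $\ell(z)=n^\top(z-p)$. For $u\in\mathfrak X(O)$, define
$$\mathcal Tu=[v,\ell u]=(n^\top v)u+\ell[v,u]\in\mathfrak X(O).$$

If $u(p)=0$, then $\ell u\in\mathfrak h$ by Step 2, so $\mathcal Tu\in\mathfrak h$. In this case
$$\mathcal Tu(p)=0,\qquad D(\mathcal Tu)(p)=Du(p)\bigl(I+v(p)n^\top\bigr).$$
The last factor has determinant $2$, so $D(\mathcal Tu)(p)$ can be any matrix. Together with Step 2, this shows that $\mathfrak h$ contains every field in $\mathfrak X(O)$ that vanishes at $p$.

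Now let $u\in\mathfrak X(O)$ be arbitrary. The field $\ell u$ vanishes at $p$, so it lies in $\mathfrak h$, and hence so does $\mathcal Tu$. The field $u-\mathcal Tu$ also vanishes at $p$. Therefore $u\in\mathfrak h$. This makes $O$ free, a contradiction.

*Step 4: counting.* Evaluation on $S$ maps $\mathfrak X$ onto $\mathbb R^{d|S|}$ and vanishes on $\mathfrak h$. Hence $d|S|\le m$. □

### A.4 The Two Histories

Apply Lemma 4 to the algebra of Lemma 3. Take $p\in S$, or $p=0$ if $S$ is empty. The span of $S-p$ has dimension at most $(\lfloor m/d\rfloor-1)_+=d-q$. Choose orthonormal vectors $n_1,\dots,n_q$ orthogonal to it. Put $\Pi=\sum_ln_ln_l^\top$ and $y_l(z)=n_l^\top(z-p)$.

Set $\beta=\min\{\eta,\delta/4\}$. Choose a smooth $\omega:\mathbb R\to\mathbb R$ that vanishes near $0$ and satisfies $0\le\omega'\le1$ and $|\omega(y)-y|\le\beta/\sqrt q$. The field
$$v_0(z)=\sum_{l=1}^q\omega(y_l(z))\,n_l$$
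vanishes near $S$. Its flow evolves each $y_l$ by $\dot y=\omega(y)$ and fixes the orthogonal coordinates.

At time $\theta$, this scalar flow has derivative between $1$ and $e^\theta$. By variation of constants, it differs from $e^\theta y$ by at most $|e^\theta-1|\beta/\sqrt q$. Hence, for $\log(1-a)\le\theta\le\log(1+a)$,
$$\|De^{\theta v_0}-I\|\le a,\qquad|e^{\theta v_0}(z)-A^\theta(z)|\le\beta,\tag{9}$$
where $A^\theta(z)=z+(e^\theta-1)\Pi(z-p)$.

Multiply $v_0$ by a compactly supported cutoff that equals $1$ near the set swept out by $K$ during these times. The resulting field $v$ lies in $\mathfrak h$ and satisfies (9) on $K$.

Apply Lemma 2 with tolerance $\beta$ twice: to $v$ with $\tau=\log(1+a)$, and to $-v$ with $\tau=-\log(1-a)$. Let $N_*$ exceed every index in the two words. Each word defines a history of length $2N_*$ in which exactly its probes are active. We check that both histories are regular.

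- Every step is within $\eta<\varepsilon$ of the identity, by (7).
- At even times, $\Phi_t$ is a partial product. So, on $K$, we have $\|D\Phi_t-I\|\le a+\beta$ and $|\Phi_t-A^\theta|\le2\beta$ for some $\theta$ in the range of (9).
- At odd times, one further step has been applied to such a map. The two bounds become $a+\beta+2\eta<\kappa$ and $2\beta+\eta<r$.

The final maps satisfy (2) with $2\beta<\delta$ in place of $\delta$.

**A horizon independent of the rule.** Apart from Lemma 1, the construction used only the balanced sequence $\mathbf c$. The required inequalities hold strictly, and they involve finitely many maps that depend continuously on $c_1,\dots,c_{N_*}$. The same words, projector and point therefore work on a neighborhood of $\mathbf c$. Finitely many such neighborhoods cover the compact set of balanced sequences. Let $T_0$ be the largest of their values of $2N_*$.

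Given a rule, take its sequence from Lemma 1, and use the two words of a neighborhood containing that sequence. The two histories are regular, satisfy (2), and end in the same state. Appending identity steps extends them to any length $T\ge T_0$. □

## B PROOF OF THEOREM 2

**Lemma 5.** *If bounded random vectors satisfy $|U-V|\le\zeta$ almost surely, then $|\mathbb EU-\mathbb EV|\le\zeta$ and*
$$\|\operatorname{Cov}U-\operatorname{Cov}V\|_F\le2\zeta\|\operatorname{Cov}V\|^{1/2}+\zeta^2.$$

*Proof.* The mean bound is immediate. With $\Delta=U-V$, the covariance difference is $\operatorname{Cov}(V,\Delta)+\operatorname{Cov}(\Delta,V)+\operatorname{Cov}\Delta$. By Cauchy–Schwarz, column $j$ of $\operatorname{Cov}(V,\Delta)$ has squared norm at most $\|\operatorname{Cov}V\|\operatorname{Var}\Delta_j$. Finally, $\|\operatorname{Cov}\Delta\|_F\le\sum_j\operatorname{Var}\Delta_j\le\zeta^2$. □

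**Lower bound.** We may assume $q\ge1$. By Lemma 5, the histories of Theorem 1 satisfy
$$\bigl\|\Sigma_T^\pm-\bigl(I+(a^2\pm2a)\Pi\bigr)\bigr\|_F\le4\delta+\delta^2.$$
The rule gives the same estimate for both, and $\|4a\Pi\|_F=4a\sqrt q$. Hence $\mathcal E_m(T)\ge2a\sqrt q-4\delta-\delta^2$ for all $T\ge T_0$. Take the lower limit in $T$, and then let $a\to\kappa$ and $\delta\to0$.

**Upper bound.** If $q<d$, store the images under $\Phi_t$ of $0,e_1,\dots,e_{d-q}$, all of which start in $K$. This uses $d(d-q+1)\le m$ numbers, and applying $\varphi_t$ to each point is a continuous update. If $q=d$, store nothing.

Let $\widehat U$ have columns $\Phi_T(e_j)-\Phi_T(0)$ for $j\le d-q$. Let $J$ have the remaining $q$ coordinate vectors as columns. With $\nu=1+\kappa^2$, output
$$\widehat\Sigma_T=\widehat U\widehat U^\top+\nu JJ^\top.$$

Write $B=B_T$ and split $I+B=[\,U\ \ C\,]$, where $C=(I+B)J$. By (H3), $\|\widehat U-U\|_F\le2r\sqrt d$. Since $\|I+B\|\le2$, this bound and Lemma 5 give
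$$\|\widehat U\widehat U^\top-UU^\top\|_F\le8r\sqrt d+4r^2d,\qquad\|\Sigma_T-UU^\top-CC^\top\|_F\le4r+r^2.\tag{10}$$

Put $M=J^\top BJ$, so that $\|M\|_F^2\le\kappa^2q$. Then $J^\top C=I+M$ and $0\preceq C^\top C\preceq\nu I+M+M^\top$. The Frobenius norm is monotone on positive semidefinite matrices, so
$$\begin{aligned}
\|CC^\top-\nu JJ^\top\|_F^2&=\|C^\top C\|_F^2-2\nu\|I+M\|_F^2+\nu^2q\\
&\le\bigl(\nu^2q+4\nu\operatorname{tr}M+4\|M\|_F^2\bigr)-2\nu\bigl(q+2\operatorname{tr}M+\|M\|_F^2\bigr)+\nu^2q\\
&=2\nu\kappa^2q+(4-2\nu)\|M\|_F^2\ \le\ 4\kappa^2q.
\end{aligned}$$
The last step uses $\nu<2$. Combining this with (10) proves (3). □

## C PROOF OF THEOREM 3

Let $L_t$ be the affine map that agrees with $\Phi_t$ at the initial anchors, with $L_0=\mathrm{id}$. By (H3), its linear part differs from $I+B_t$ by at most $2r\sqrt d/R\le(1-\kappa)/2$ in operator norm. Its singular values therefore lie in $[(1-\kappa)/2,\,2]$. In particular, the anchors stay affinely independent, and $H_t=L_t\circ L_{t-1}^{-1}$.

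A point $z\in K$ has barycentric coordinates $z_j/R$ and $1-\sum_jz_j/R$, whose absolute values sum to at most $1+2\sqrt d$. Hence $|L_t-A_t|\le(1+2\sqrt d)r$ on $K$, and so $|L_t-\Phi_t|\le4r\sqrt d$ on $K$.

If class $c$ arrives at time $s$, its stored moments at time $t$ are exactly the moments of $L_tL_s^{-1}\Phi_s(Z_c)$. For $z\in K$,
$$|L_tL_s^{-1}\Phi_s(z)-\Phi_t(z)|\le\frac4{1-\kappa}|\Phi_s(z)-L_s(z)|+|L_t(z)-\Phi_t(z)|\le\frac{20r\sqrt d}{1-\kappa}.$$
Lemma 5 completes the proof. □

## D PROOF OF THEOREM 4

**The fitting law.** Under $P$, let $x$ be uniform on $[-1,1]$ and let $y=U_1+U_2$, where $U_1,U_2$ are uniform on $[-\frac12,\frac12]$. Take all three variables independent.

Suppose a continuous function $g$ has period $1/N$ and zero average. Then $\mathbb E[g(y)\mid U_1]=\mathbb E[g(y)\mid U_2]=0$, so
$$\mathbb E\,g(y)=\mathbb E\,y\,g(y)=0.\tag{11}$$

**The four steps.** Define
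$$\sigma(y)=y+\frac{\sin2\pi Ny}{4\pi N},\qquad w(y)=1+\frac{\cos2\pi Ny}N,\qquad\gamma=\Bigl(\int_0^1\frac{dy}{w(\sigma(y))}\Bigr)^{-1}.$$
Since $\sigma'\ge\frac12$ and $w\ge\frac12$, the following maps are diffeomorphisms:
$$\varphi_1=(x,\sigma(y)),\quad\varphi_2=(x\,w(y),y),\quad\varphi_3=(x,\sigma^{-1}(y)),\quad\varphi_4=\Bigl(\frac{\gamma x}{w(\sigma(y))},y\Bigr).$$
Repeat them periodically. One cycle sends $(x,y)$ to $(\gamma x,y)$.

**The contraction.** Clearly $\gamma\ge1-1/N$. Write $\langle\cdot\rangle$ for the average over $\theta\in[0,2\pi]$. The harmonic mean is at most the arithmetic mean, so
$$\gamma\le1+\frac1N\bigl\langle\cos(\theta+\tfrac12\sin\theta)\bigr\rangle=1-\frac1N\bigl\langle\sin\theta\,\sin(\tfrac12\sin\theta)\bigr\rangle\le1-\frac{23}{96N}<1-\frac1{5N}.$$
Here we used $\xi\sin(\xi/2)\ge\frac{23}{48}\xi^2$ for $|\xi|\le1$. This proves item 3.

**Sizes.** On $Q$, the four displacements are at most $1/(4\pi N)$, $1/N$, $1/(4\pi N)$ and $4/N$. For $4n\le t<4n+4$, the point $\Phi_t(x,y)$ differs from $(\gamma^nx,y)$ by at most $1/N$ in each coordinate. This proves item 1.

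**The fitted maps.** Every displacement has the form $(0,g(y))$ or $(x\,g(y),0)$, where $g$ has period $1/N$ and zero average. For $\sigma^{\pm1}(y)-y$, the average vanishes by oddness. For $w-1$ it is immediate, and for $\gamma/w(\sigma(y))-1$ it follows from the definition of $\gamma$. Independence, $\mathbb Ex=0$ and (11) now give $\mathbb E_Pu=0$ and $\operatorname{Cov}_P(u,z)=0$. Equation (6) gives item 2.

**Consequences.** The stored moments never change. At $T=4n$, the true $x$-variance is $\gamma^{2n}V\le e^{-T\varepsilon/40}V$, which gives the covariance error.

For classification, take two equally likely classes with $x$ uniform on $[0.2,0.4]$ and on $[0.7,0.9]$. In both, let $y$ be independent of $x$ and uniform on $[-1,1]$. Their covariances are equal and diagonal, so the stored Mahalanobis boundary is $x=0.55$, which initially separates them.

At $T=16N=64/\varepsilon$, all $x$-coordinates have been multiplied by $\gamma^{4N}\le e^{-4/5}<\frac12$. Every point is then assigned to the first class. The true moments give the boundary $x=0.55\,\gamma^{4N}$, which still separates the classes. □
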